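# Apprenticeship Learning with an Unknown Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed policy in a Markov decision process can be replaced by a stationary policy that has the same value for every reward function. The replacement, however, depends on the discount factor. We ask how much memory an apprentice needs to match an expert to within ε, for every reward function at once, when the discount factor is only known to lie in a set Γ. We assign each set a length Λ(Γ), and show that $O((1+\Lambda/\epsilon)\log^3(1/\epsilon))$ memory states suffice for any expert in any finite MDP. Conversely, for every Γ whose horizons are at least $1/\epsilon$, some mixture of deterministic stationary policies requires $\Omega(1+\Lambda/\epsilon)$ memory states. The length of an interval is the logarithm of the ratio of its extreme horizons.

## 1. Introduction

An apprentice, in the sense of Abbeel & Ng (2004), must perform as well as an expert without being told the reward function. Early algorithms for this problem returned mixed policies. Syed, Bowling & Schapire (2008) showed how to avoid them: average the occupancy measures of the components, and read a stationary policy off the average. This conversion never looks at the reward, so it preserves the value of every reward function.

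It does look at the discount factor γ. Suppose that two corridors, of lengths 1 and 100, end at the same junction. A mixed policy tosses a fair coin, and either takes the short corridor and turns left, or takes the long one and turns right. The equivalent stationary policy turns left with probability $\gamma/(\gamma+\gamma^{100})$, which can be anywhere between 1/2 and 1. Yet an expert's patience is seldom better known than her rewards. So what does the conversion cost when γ is only known to lie in a set Γ?

Call $1/(1-\gamma)$ the *horizon* of γ, and define the *length* of Γ by

$$\Lambda=\sup\sum_i\Big(1-\frac{h_i}{h_{i+1}}\Big),$$

where the supremum is over finite increasing sequences of horizons of members of Γ.

Our first contribution is a conversion that uses $O((1+\Lambda/\epsilon)\log^3(1/\epsilon))$ memory states. It preserves the normalized value of every reward function, under every $\gamma\in\Gamma$, to within ε. In particular, if the horizon is known up to a constant factor, then the memory depends only on ε. With one more logarithmic factor of memory, the conversion can be computed in time polynomial in the MDP, the expert, the largest horizon and $1/\epsilon$.

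Our second contribution is a lower bound of $\Omega(1+\Lambda/\epsilon)$. It holds for each individual Γ with horizons at least $1/\epsilon$, and the expert is just a mixed policy. For these sets, the length therefore determines the cost of conversion up to a factor $\log^3(1/\epsilon)$.

Laroche et al. (2022) remark that the equivalent stationary policy depends on γ. The best earlier remedy that we know of comes from Derman & Strauch (1966), who reproduce any policy's state-action distributions with a time-dependent policy. Truncating it gives $O(H\log(1/\epsilon))$ memory states, where $H$ is the largest horizon, whereas $\Lambda\le\ln H$. Work on planning with several discount factors also uses step counters (Feinberg & Shwartz, 1995; Chatterjee et al., 2013; Bahmani et al., 2026) or real-valued memory (Pitis, 2023). Yao et al. (2024) study reward inference when horizons are unknown.

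Conversion differs from planning for one weighted objective in both directions. Mixing policies adds their memory sizes, so the usual minimax argument does not turn small near-optimal policies into one small policy that serves all rewards. And a mixture never beats its best component on one linear objective, so the difficulty of converting it is invisible in planning.

Our clock is adapted from the approximate counter of Morris (1978) and its floating-point form (Csűrös, 2010). Such a counter uses about $1/\epsilon^2$ states per doubling of time to achieve relative error ε. We reach roughly $1/\epsilon$ by letting the precision depend on the environment state and then rerouting the counter's flow. The lower bound builds on the idea, due to Aldous & Shepp (1987), that a Markov chain with few states is a noisy timer.

## 2. Preliminaries

An MDP has finite sets $\mathcal S$ and $\mathcal A$ of states and actions, transition probabilities $\theta_{sas'}$, and initial distribution α. A policy π may be randomized and history-dependent. Its normalized *occupancy measure* is

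$$\mu^\pi_\gamma(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr(s_t=s,\ a_t=a),$$

and its value for a reward function $R$ is $V^R_\gamma(\pi)=\sum_{s,a}R_{sa}\mu^\pi_\gamma(s,a)$.

Throughout, $\Gamma\subset[1/2,1)$ is nonempty and compact, and $0<\epsilon\le1/2$. An apprentice $\pi^A$ *ε-matches* an expert $\pi^E$ if

$$\|\mu^{\pi^A}_\gamma-\mu^{\pi^E}_\gamma\|_1\le\epsilon\quad\text{for all }\gamma\in\Gamma.$$

Equivalently, $V^R_\gamma(\pi^A)\ge V^R_\gamma(\pi^E)-\epsilon$ for all $\gamma\in\Gamma$ and all $R$ with entries in $[-1,1]$. All implied constants below are absolute.

### 2.1. Policy Types

A *mixed policy* draws one of finitely many stationary policies at time 0 and follows it forever. A *controller with $M$ memory states* keeps a variable $m_t\in\{1,\dots,M\}$. It draws $m_0$ given $s_0$, draws $a_t$ given $(s_t,m_t)$, and draws $m_{t+1}$ given $(s_t,m_t,a_t,s_{t+1})$. These distributions do not depend on $t$. Stationary policies are the case $M=1$.

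### 2.2. The Length of a Set

Let $h_{\min}$ and $H$ be the smallest and largest horizons, and put

$$\beta=1-1/H,\qquad \delta=1-h_{\min}/H.$$

Since $1-1/y\le\ln y$,

$$\delta\le\Lambda\le\min\{|\Gamma|-1,\ \ln(H/h_{\min})\}.$$

For an interval, $\Lambda=\ln(H/h_{\min})$.

The *ladder* of Γ is the sequence $b_1,\dots,b_r$ in which $b_1=h_{\min}$ and $b_{i+1}$ is the smallest horizon that is at least $2b_i$. The intervals $[b_i,2b_i)$ cover all horizons. In the sum defining Λ, the steps within one interval contribute at most $\ln2$, and each step between intervals at most 1. Hence

$$(r-1)/2\le\Lambda\le2r.\tag{1}$$

## 3. Rounded Clocks

We run a randomized clock alongside the expert, who ignores it. Let $K$ be the smallest power of two that is at least $\max(2,\delta/\epsilon)$. Let $L=\log_2K$ and $Q=KL(L+1)$.

For a horizon $h$, let $N(h)$ be the smallest power of two that is at least $h/\epsilon$. The *anchors* are 0 and, for each horizon $h$, all powers of two from the largest one not exceeding $\max(1,\epsilon h)$ up to $N(h)$. By (1), there are $O((1+\Lambda)\log(1/\epsilon))$ anchors.

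The clock's readings, called *labels*, are the integers from 0 to $T=N(H)$. An interval between consecutive anchors is a *block* if it has the form $[n,2n]$, and a *gap* otherwise.

A label τ strictly inside the block $[n,2n]$ has *width* $w(\tau)$, the largest power of two dividing τ. It is

- *coarse* if $w(\tau)\ge n/K$;
- *medium* if $n/K^2\le w(\tau)<n/K$;
- *fine* if $w(\tau)<n/K^2$.

A block has fewer than $K$ coarse labels and at most $L$ medium widths. Labels strictly inside a gap are declared fine, with width 1.

To *split* τ is to replace it by $\tau\pm w(\tau)$, with a fair random sign. A *rounding rule* specifies a probability $p_t(s,\tau)$ for every time, state and medium label.

The clock starts at $\tau_0=0$. On arrival at $s_t$, for $t\ge1$, it moves to $\tau_{t-1}^+$, where $\tau^+=\min(\tau+1,T)$. It then splits repeatedly. Fine labels are always split, a medium label is split with probability $p_t(s_t,\tau)$, and coarse labels and anchors are never split. The first label that is not split is $\tau_t$.

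The expected number of splits per step is bounded, because widths increase within a block and the clock performs a simple random walk within a gap. The clock never skips an anchor, and never falls below an anchor that it has reached.

Define

$$x(s,\tau,a)=\sum_t\beta^t\Pr(s_t=s,\ \tau_t=\tau,\ a_t=a).$$

Let $g(s,\tau)$ be the expected number of splits of τ at state $s$, where a split at time $t$ has weight $\beta^t$. Write $X(\tau)=\sum_{s,a}x(s,\tau,a)$ and $g(\tau)=\sum_sg(s,\tau)$. For consecutive anchors $n<n'$, let $Y_n=\beta\sum_{n\le\tau<n'}X(\tau)$.

## 4. Main Theoretical Tools

The first lemma says that the amount of splitting at each width is limited by elapsed time, however often the precision changes.

**Lemma 1.** *For every rounding rule:*

*(a) $Y_n\le n'-n$ for consecutive anchors $n<n'$, and $\sum_\tau\tau X(\tau)\le H^2$.*

*(b) In a block $[n,2n]$, for each width $w$, we have $\sum_{\tau:w(\tau)=w}w\,g(\tau)\le Y_n$.*

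*(c) In a gap $[n,n']$, we have $\sum_\tau g(\tau)\le(n'-n)^2$.*

*Proof.* For a function $F$ of the label with $F(0)=0$, summing $\beta^tE[F(\tau_t)-F(\tau_{t-1})]$ over $t\ge1$ gives

$$(1-\beta)\sum_\tau X(\tau)F(\tau)=\beta\sum_\tau X(\tau)[F(\tau^+)-F(\tau)]+\sum_\tau g(\tau)\Big[\frac{F(\tau+w(\tau))+F(\tau-w(\tau))}2-F(\tau)\Big].$$

Also $\sum_\tau X(\tau)=H$. For (a), take $F(\tau)$ to be $\tau-n$ clipped to $[0,n'-n]$, and then take $F(\tau)=\tau$. In both cases the last sum vanishes.

For (b), let $F$ be the distance to $2w\mathbb Z$ inside the block, and zero elsewhere. A split of smaller width takes place on an interval where $F$ is linear. A split of larger width moves between zeros of $F$. A split of width $w$ lowers $F$ by $w$. The left side is nonnegative, and the first sum on the right is at most $Y_n$.

For (c), let $F(\tau)=(\tau-n)(n'-\tau)$ inside the gap, and zero elsewhere. Each split in the gap lowers $F$ by 1 on average, and the first sum on the right is at most $(n'-n)Y_n$. □

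For a block $[n,2n]$, let $\bar Y_n=\min(n,H^2/n)$, so that $Y_n\le\bar Y_n$. Summing over the block's medium labels, define

$$\Phi_{sn}=\sum_{\tau}w(\tau)g(s,\tau),\qquad \kappa_{sn}=\frac{\Phi_{sn}+\bar Y_n/|\mathcal S|}{Q}.$$

By Lemma 1(b),

$$\sum_s\Phi_{sn}\le L\bar Y_n,\qquad\sum_s\kappa_{sn}\le\frac{\bar Y_n}{KL}.\tag{2}$$

A rule is *within budget* if $w(\tau)g(s,\tau)\le2\kappa_{sn}$ for every state $s$, block $[n,2n]$, and medium label τ of that block. A label τ is *used at $s$* if $\sum_ax(s,\tau,a)>0$.

**Lemma 2.** *Some rule within budget uses at most $Q$ medium labels per state and block.*

*Proof.* Consider rules $p(s,\tau)$ that do not depend on $t$. They form a cube. A medium label is split at most once per step, so its $g(s,\tau)$ is a uniformly convergent series of polynomials in $p$. Hence the map

$$p(s,\tau)\ \mapsto\ p(s,\tau)+\kappa_{sn}-w(\tau)g(s,\tau),\quad\text{clipped to }[0,1],$$

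is continuous. By Brouwer's theorem it has a fixed point.

At that point, $p(s,\tau)>0$ implies $w(\tau)g(s,\tau)\le\kappa_{sn}$, while $p(s,\tau)=0$ implies $g(s,\tau)=0$. So the rule is within budget. A used medium label has $p(s,\tau)<1$, and therefore $w(\tau)g(s,\tau)\ge\kappa_{sn}$. There are at most $\Phi_{sn}/\kappa_{sn}\le Q$ such labels. □

A greedy rule avoids the fixed point at a small cost.

**Lemma 3.** *Suppose the expert is a controller (for example, a mixed policy), and the anchors are given. Then we can compute a rule within budget, along with $x$ and $g$, that uses $O(Q\log(1+L|\mathcal S|))$ medium labels per state and block. The number of arithmetic operations is polynomial in $|\mathcal S|$, $|\mathcal A|$, $H$, $1/\epsilon$ and the expert's memory size.*

*Proof.* Choose $t^*=O(H\log(H|\mathcal S|/\epsilon))$ so that $TH\beta^{t^*}\le\epsilon/(Q|\mathcal S|)$. Propagate the joint distribution of state, label and expert memory up to time $t^*$, treating the labels of each block in order of increasing width within a step. Keep running totals of $g$, Φ and κ. Choose each $p_t(s,\tau)$ as large as possible subject to $w(\tau)g(s,\tau)\le\kappa_{sn}$ for the updated totals. Since κ never decreases, earlier constraints remain satisfied.

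After time $t^*$, split every medium label. The rest of $x$ and $g$ then solves a linear system. This tail adds at most $TH\beta^{t^*}\le\kappa_{sn}$ to $w(\tau)g(s,\tau)$, because $\bar Y_n\ge\epsilon$. So the rule is within budget.

Fix $s$ and $n$, and put $\xi=\bar Y_n/|\mathcal S|$. A medium label is used only if its constraint becomes tight. Let $k_i$ be the running value of $\kappa_{sn}$ when the $i$th distinct label first becomes tight. Then $Qk_i\ge\xi+k_1+\dots+k_{i-1}$, so $Qk_i\ge\xi(1+1/Q)^{i-1}$. But $Qk_i\le\xi(1+L|\mathcal S|)$ by (2), which bounds $i$. □

## 5. Reflected Clock Algorithm

Regard $x$ and $g$ as a flow on *nodes* $v=(s,\tau)$. Flow $\alpha_s$ enters at $(s,0)$. Action $a$ removes $x(v,a)$ from $v$ and delivers $\beta x(v,a)\theta_{sas'}$ to $(s',\tau^+)$. Splits give *internal edges* from $v$ to $(s,\tau\pm w(\tau))$, each with flow $g(v)/2$. Inflow equals outflow at every node. These are the Bellman flow constraints for the expert and clock together.

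A split is unbiased as seen from the label it leaves. For the apprentice to discount correctly, we want moves that are unbiased as seen from the label they *enter*. Algorithm 1 arranges this for the medium splits, except at the ends of blocks, without changing $x$.

> **Algorithm 1** Reflected Clock
>
> 1. **Given:** the flow of a rounding rule that is within budget.
> 2. **For** each state $s$ and block $[n,2n]$:
>    - Let $\ell(i)=\sum_\tau g(s,\tau)\max(0,\,w(\tau)-|i-\tau|)$, summed over the block's medium labels. Let $c_{sn}=\max_i\ell(i)$.
>    - Delete the edges of the medium splits.
>    - For $n\le i<2n$, add at state $s$ an edge $i\to i+1$ with flow $(c_{sn}-\ell(i+1))/2$, and an edge $i+1\to i$ with flow $(c_{sn}-\ell(i))/2$.
>    - For $i=2n-1$, subtract the downward flow from both of these edges.
> 3. **Return** the following policy. Start at $(s_0,0)$. At each node, choose an action or an outgoing internal edge with probability proportional to its flow. An internal edge is followed immediately. An action is executed, and the walk resumes at $(s',\tau^+)$, where $s'$ is the new state.

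The deleted edges carry net flow $(\ell(i)-\ell(i+1))/2$ upward across the link between $i$ and $i+1$, and so do the added edges. Flow is therefore still conserved. All flows are nonnegative, and no flow moves down from an anchor.

To see that the policy is well defined, call a node *dead* if no path of positive-flow internal edges leads from it to a node with positive action flow. No flow leaves the set of dead nodes, so by conservation none enters it. The walk never visits this set, and so it always reaches an action with probability one.

Actions are taken only at used labels. Thus the policy is a controller whose memory is the index of its label among those used at the current state.

To analyze it, fix $\gamma\in\Gamma$ with horizon $h$, and put $z=\gamma/\beta$ and $N=N(h)$. We will compare both apprentice and expert with

$$\hat\mu(s,a)=(1-\gamma)\sum_{\tau<N}z^\tau x(s,\tau,a).$$

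Let $f_e$ be the flow on internal edge $e$ after Step 2. For a function $F$ on nodes, write $PF(v,a)=\sum_{s'}\theta_{sas'}F(s',\tau^+)$, and define

$$\mathcal L(F)=\sum_{v:\tau<N}z^\tau\Big\{\sum_ax(v,a)[\gamma PF(v,a)-F(v)]+\sum_{e:v\to v'}f_e[F(v')-F(v)]\Big\},$$

$$\mathcal E(F)=\sum_{v:\tau<N}z^\tau\sum_{e:v\to v'}f_e[F(v')-F(v)]^2.$$

The next lemma says that the flow, reweighted by $z^\tau$, nearly satisfies the Bellman flow constraints for γ. It is proved in the Appendix.

**Lemma 4.** *Let $\omega=(1-\beta)\sum_{\tau\ge N}X(\tau)$. Then $z^N\omega\le2\epsilon$. Moreover, whenever $|F|\le1$,*

$$\Big|\mathcal L(F)+\sum_s\alpha_sF(s,0)\Big|\le O(\epsilon)\big(1+\sqrt{\mathcal E(F)}\big).$$

**Theorem 1.** *Every policy in every finite MDP is ε-matched on Γ by a controller with*

$$O\big((1+\Lambda/\epsilon)\log^3(1/\epsilon)\big)$$

*memory states.*

*Proof.* Apply Algorithm 1 to the rule of Lemma 2. Each state uses at most $K+Q$ labels per anchor. Since $\delta\le\min(1,\Lambda)$, we have $(1+\Lambda)K=O(1+\Lambda/\epsilon)$, which gives the memory bound. It suffices to prove an error bound of $O(\epsilon)$ and then rescale ε.

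*The apprentice.* Lemma 4 with $F=1$ gives $\|\hat\mu\|_1=1+O(\epsilon)$. Fix a reward function with $|R|\le1$. Let $W(v)$ be the apprentice's normalized γ-discounted value when its walk starts at $v$, with $W=0$ on dead nodes. Put $q(v,a)=(1-\gamma)R_{sa}+\gamma PW(v,a)$. The Bellman equation at $v$ is

$$\sum_ax(v,a)[q(v,a)-W(v)]+\sum_{e:v\to v'}f_e[W(v')-W(v)]=0.\tag{3}$$

Consequently $\mathcal L(W)=-\sum_{s,a}R_{sa}\hat\mu(s,a)$.

We bound $\mathcal E(W)$ by a standard variance calculation. By (3) and the identity $y^2-u^2=(y-u)^2+2u(y-u)$,

$$\sum_ax(v,a)[q(v,a)^2-W(v)^2]+\sum_{e:v\to v'}f_e[W(v')^2-W(v)^2]\ \ge\sum_{e:v\to v'}f_e[W(v')-W(v)]^2.$$

Jensen's inequality gives $q^2\le(1-\gamma)+\gamma P(W^2)$. Multiply by $z^\tau$ and sum over nodes with $\tau<N$. Using Lemma 4 and $\mathcal E(W^2)\le4\mathcal E(W)$, we obtain

$$\mathcal E(W)\le\|\hat\mu\|_1+\mathcal L(W^2)\le O(1)+O(\epsilon)\sqrt{\mathcal E(W)}.$$

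So $\mathcal E(W)=O(1)$. Lemma 4 with $F=W$ now gives $|V^R_\gamma(\pi^A)-\sum R\hat\mu|=O(\epsilon)$. Since $R$ was arbitrary, $\|\mu^{\pi^A}_\gamma-\hat\mu\|_1=O(\epsilon)$.

*The expert.* Let $\tilde\tau_t$ equal the clock $\tau_t$ until the time σ at which it reaches $N$, and increase by exactly one per step afterwards. Define

$$\tilde\mu(s,a)=(1-\gamma)E\sum_t\beta^tz^{\tilde\tau_t}\mathbf 1(s_t=s,\ a_t=a).$$

The expert ignores the clock, so splits remain fair conditional on her entire trajectory. Hence $\tilde\tau_t$ has conditional mean $t$, and Jensen's inequality gives $\tilde\mu\ge\mu^{\pi^E}_\gamma$ entrywise. Also, $\tilde\mu-\hat\mu$ is nonnegative, with total mass $z^NE\beta^\sigma=z^N\omega$. Therefore

$$\|\hat\mu-\mu^{\pi^E}_\gamma\|_1\le z^N\omega+(\|\tilde\mu\|_1-1)=2z^N\omega+\|\hat\mu\|_1-1=O(\epsilon).$$

The controller does not depend on the choice of $\gamma\in\Gamma$, so the triangle inequality completes the proof. □

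The error analysis applies to any rule within budget. Using Lemma 3 in place of Lemma 2 therefore makes the conversion computable within the operation bound stated there, and multiplies the memory by $O(\log(|\mathcal S|/\epsilon))$.

The conversion also preserves the maximin guarantee of Syed & Schapire (2008).

**Corollary 1.** *Given basis rewards $R^1,\dots,R^k$ with entries in $[-1,1]$, let*

$$v^*=\sup_\pi\ \min_{i,\ \gamma\in\Gamma}\big[V^{R^i}_\gamma(\pi)-V^{R^i}_\gamma(\pi^E)\big]\ge0.$$

*Some controller with the memory bound of Theorem 1 satisfies $V^R_\gamma(\pi^A)\ge V^R_\gamma(\pi^E)+v^*-2\epsilon$ for every $\gamma\in\Gamma$ and every convex combination $R$ of the basis rewards.*

*Proof.* Apply Theorem 1 to a policy within ε of the supremum. □

## 6. Lower Bound

**Theorem 2.** *There are constants $c,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ and every Γ with $h_{\min}\ge1/\epsilon$, some MDP has a mixture of deterministic stationary policies that no controller with fewer than $c(1+\Lambda/\epsilon)$ memory states ε-matches.*

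Some condition on the horizons is necessary, since a step counter is cheap when they are short.

### 6.1. The Environment

Let $d=\min(\delta,1/2)$ and $\zeta=\epsilon/d$. At the end we will fix a large constant $A\ge2$ and a small constant $\zeta_0\le1/2$, and set $\epsilon_0=\zeta_0/2$. We may assume $\zeta\le\zeta_0$. This is automatic if $d=1/2$. Otherwise $\Lambda\le2d$, and the theorem is trivial when $\zeta>\zeta_0$ or $d=0$.

Choose pairs of horizons $h_j<h'_j$, for $j=1,\dots,J$, such that

$$1-h_j/h'_j\ge d,\qquad h_{j+1}\ge Ah'_j,\qquad Jd=\Omega(\Lambda/\log A).\tag{4}$$

If $\delta<1/2$, the single pair $(h_{\min},H)$ will do. Otherwise take the ladder pairs $(b_i,b_{i+1})$, starting at $i=1$ and increasing $i$ in steps of $1+\lceil\log_2A\rceil$, and use (1).

Let $t_j=\lfloor h_j\rfloor$ and $q=\lceil8/\epsilon^2\rceil$. A state consists of a *position* and the timers of $J$ *lamps*. There is a start position, and a set $\mathcal X$ of $qt_J$ other positions. All lamps start off.

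An action is a pair $(i,U)$, where $i\in\{1,\dots,J+1\}$ is its *index* and $U\subseteq\mathcal X$ has size $q$. The next position is uniform on $U$. If lamp $j$ is off and $i\le j$, then independently with probability $1/h_j$ the lamp *ignites*, and it is on for the next $\lceil h'_j\rceil$ steps.

The expert draws a uniformly random partition $U_1,\dots,U_{t_J}$ of $\mathcal X$ into sets of size $q$. Let $U_0$ consist of the start position. At a position in $U_t$, she plays the set $U_{\min(t+1,t_J)}$ and the least index $j$ with $t<t_j$, or $J+1$ if there is none.

Each partition defines a deterministic stationary policy, whose index is at most $j$ exactly at the times $t<t_j$. Under the mixture, the set played at any given time is uniformly distributed. Thus each component can read the time from its position. The apprentice must play nearly uniform sets, and we show that it cannot do the same.

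### 6.2. Analysis

*Proof of Theorem 2.* Suppose that a controller with $M$ memory states ε-matches the expert. Call a state-memory pair a *$j$-node* if its position is in $\mathcal X$, all lamps are off, and it plays index $j$ with probability greater than 1/2. Let $M_j$ be the number of $j$-nodes divided by $|\mathcal X|$. Then $\sum_jM_j\le M$. By (4), it suffices to show that $M_j=\Omega(1/(A\zeta))$ for every $j$.

Fix $j$. Write $h=h_j$, and let $\gamma<\gamma'$ be the discount factors of $h_j,h'_j$. Note that $\gamma^{t_j}\ge1/4$ and $1/h\le\epsilon\le\zeta$. Let $r_t$ indicate that the index at time $t$ exceeds $j$. Call time $t$ *wrong* if $r_t\ne\mathbf 1(t\ge t_j)$.

*Step 1: wrong times are costly.* An ignition of lamp $j$ at time $t$ adds $\gamma^{t+1}(1-\gamma^{\lceil h'_j\rceil})$ to the γ-occupancy of the states where it is on. The coefficient of $\gamma^t$ here is at least 1/4, and the same holds for $\gamma'$. Put $\rho=\gamma/\gamma'$, and pay

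$$\phi(t)=\gamma^t-\rho^{t_j}(\gamma')^t=\gamma^t(1-\rho^{t_j-t})$$

for such an ignition. The expected total payments to expert and apprentice then differ by at most $8\epsilon$.

The function φ is positive and decreasing before $t_j$, and nonpositive afterwards. Since $1-\rho\ge d(1-\gamma)$ and $\rho\ge\gamma$,

$$|\phi(t)|\ge\gamma^t(1-\rho^{|t-t_j|})\ge d\gamma^t(1-\gamma^{|t-t_j|}).$$

Let $u(t)=0$ for $t\ge t_j$, and $u(t)=\phi(t)/h+\gamma u(t+1)$ for $t<t_j$. The expert's expected payment is $u(0)$. For $t<t_j$ we have $u(t+1)\le(1-\gamma^{t_j})\phi(t)\le\frac34\phi(t)$.

Let σ be the time of the apprentice's first ignition of lamp $j$, with $\phi(\infty)=0$. Later ignitions occur after $t_j$, so its expected payment is at most $E\phi(\sigma)$. Telescoping $\Pr(\sigma\ge t)u(t)$ gives

$$8\epsilon\ge u(0)-E\phi(\sigma)=\sum_t\frac{|\phi(t)-u(t+1)|}{h}\Pr(\sigma\ge t,\ t\text{ wrong})\ge\sum_t\frac{|\phi(t)|}{4h}\Pr(\sigma\ge t,\ t\text{ wrong}).$$

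Let $\Pr^0$ and $E^0$ refer to running the same controller with lamp $j$ disabled. For any event $B$ determined by the history through $a_t$,

$$\Pr(B,\ \sigma\ge t)\ge\gamma^t\,{\Pr}^0(B).\tag{5}$$

Put $\lambda=\gamma^2$. Then $1/h\le1-\lambda\le2/h$ and $|\lambda^t-\lambda^{t_j}|\le2(1-\gamma^{|t-t_j|})$. Combining these bounds,

$$\sum_t(1-\lambda)\lambda^t|\lambda^t-\lambda^{t_j}|\,{\Pr}^0(t\text{ wrong})\le128\zeta.\tag{6}$$

*Step 2: the controller contains a steady clock.* Let $D$ be the union of the intervals $(\lambda^{t+1},\lambda^t]$ over wrong times $t$, and let $|D|$ be its measure. Any set satisfies $\int_D|y-\lambda^{t_j}|\,dy\ge|D|^2/4$. By (6),

$$E^0|D|^2\le4(128\zeta+1-\lambda)=O(\zeta).$$

The return $G=(1-\lambda)\sum_t\lambda^tr_t$ satisfies $|G-\lambda^{t_j}|\le|D|$, so its variance under $\Pr^0$ is $O(\zeta)$.

Let $Z(v)\in[0,1]$ be the expectation of $G$ when this run is started at the state-memory pair $v$, and let $Z_t=Z(s_t,m_t)$. The variables $\xi_t=(1-\lambda)r_t+\lambda Z_{t+1}-Z_t$ are martingale differences, and $G=Z_0+\sum_t\lambda^t\xi_t$. Hence $\sum_t\lambda^{2t}E^0\xi_t^2=O(\zeta)$. Also,

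$$Z_{t+1}-Z_t=\xi_t+(1-\lambda)(Z_{t+1}-r_t).\tag{7}$$

Since $\lambda^{t_j}\ge1/16$, it follows that

$$\sum_{t<t_j}E^0(Z_{t+1}-Z_t)^2=O(\zeta),\qquad\sum_{t<t_j}E^0r_t\le16hE^0|D|=O(h\sqrt\zeta).\tag{8}$$

Moreover, for $t<t_j$,

$$E^0Z_{t+1}\ge E^0\sum_{i>t}(1-\lambda)\lambda^ir_i\ge\tfrac1{16}-O(\sqrt\zeta).\tag{9}$$

*Step 3: the clock usually lies in a small set.* Cover $[0,1]$ by consecutive half-open *cells* of length $\eta=A\zeta$. A position *covers* a cell if it has a $j$-node whose $Z$-value lies in that cell or an adjacent one. A cell is *common* if at least a quarter of the positions in $\mathcal X$ cover it. There are at most $12M_j$ common cells. Let $C$ be their union.

Call a set $U$ *atypical* if more than half of its positions cover some one cell that is not common. There are at most $2/\epsilon$ cells. By Chebyshev's inequality, a uniformly random $U$ is atypical with probability at most $(2/\epsilon)(4/q)\le\epsilon$.

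Call a state-action pair *bad* if its index is less than $j$, a lamp other than $j$ is on, or its set is atypical. The expert's γ-occupancy of bad pairs is at most $5/A+\epsilon$. Indeed, smaller indices and earlier lamps occur only during the first $3h'_{j-1}\le3h/A$ steps, and each later lamp $i$ contributes at most $h/h_i$. By matching and (5), the expected number of bad pairs visited before $t_j$ under $\Pr^0$ is at most $16h(5/A+2\epsilon)$.

At a time $t\ge1$, a state-memory pair that has all lamps off and is not a $j$-node plays an index other than $j$ with probability at least 1/2. Together with (8), this bounds the expected number of times $1\le t<t_j$ spent outside $j$-nodes by $O(h(1/A+\sqrt\zeta))$.

Now suppose that $Z_t\notin C$ and that the set played is not atypical. With conditional probability at least 1/2, the next position does not cover the cell of $Z_t$. In that case, either the next pair is not a $j$-node or $|Z_{t+1}-Z_t|\ge\eta$. By (8), the expected number of such jumps is $O(\zeta/\eta^2)=O(h/A^2)$. We conclude that

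$$\sum_{t<t_j-1}{\Pr}^0(Z_t\notin C)=O\big(h(1/A+\sqrt\zeta)\big).\tag{10}$$

*Step 4: the set cannot be too small.* Let ψ have derivative $\psi'(y)=\max(0,1-\operatorname{dist}(y,C)/\eta)$, which is zero if $C$ is empty. The total increase of ψ is at most $36\eta M_j$, and $\psi'$ is $(1/\eta)$-Lipschitz. Thus

$$\psi(Z_{t+1})-\psi(Z_t)\ge\psi'(Z_t)(Z_{t+1}-Z_t)-\frac{(Z_{t+1}-Z_t)^2}{2\eta}.$$

Sum over $t<t_j-1$ and take expectations. By (7)–(10), and because $(1-\lambda)(t_j-1)\ge1/2$,

$$\begin{aligned}36\eta M_j&\ge(1-\lambda)\sum_{t<t_j-1}\big[E^0Z_{t+1}-{\Pr}^0(Z_t\notin C)-E^0r_t\big]-O(1/A)\\&\ge\tfrac1{32}-O(1/A+\sqrt\zeta).\end{aligned}$$

The implied constant does not depend on $A$. Choose $A$ large and $\zeta_0$ small enough that the last expression is at least 1/64. Then $M_j=\Omega(1/(A\zeta))$, as required. □

## 7. Conclusion and Future Work

When the discount factor is known, converting a mixed policy costs no memory. Otherwise, for horizons of at least $1/\epsilon$, the worst-case cost is about one memory state per ε of length of the set of possible discount factors. Up to logarithmic factors, mixed policies are as hard to convert as arbitrary history-dependent experts.

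Several questions remain. We do not know whether the factor $\log^3(1/\epsilon)$ can be removed, or whether the rule of Lemma 2 can be found efficiently. Our controllers update their memory after seeing the whole transition, and weaker update models may need more states. Finally, the lower bound uses a very large MDP and an unrestricted class of rewards. It would be interesting to determine the cost when the apprentice knows a short list of basis rewards.

## 8. Appendix

We prove Lemma 4, beginning with some estimates. Since $1-z=(1/h-1/H)/\beta$, we have $1-z\le2\delta/h$. Also $z\ge1/2$ and $\delta/K\le\epsilon$. With sums taken over blocks,

$$\sum_nz^{n}\bar Y_n=O(h),\qquad\sum_nz^{n/2}nY_n=O(h^2),\qquad z^N\omega\le2h/N\le2\epsilon.\tag{11}$$

If $h\le H/2$, these follow from $z\le e^{-1/(2h)}$, $Y_n\le\bar Y_n\le n$ and $\omega\le1$, because $n$ ranges over powers of two. If $h>H/2$, they follow from $\sum_n\bar Y_n=O(H)$ and Lemma 1(a), which gives $\sum_nnY_n\le H^2$ and $\omega\le H/N$.

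*Proof of Lemma 4.* The first claim is part of (11). For the second, recall that no flow skips the anchor $N$ or moves down from it. Summing conservation over nodes with $\tau<N$ shows that the total flow arriving at label $N$ from below is

$$1-(1-\beta)\sum_{\tau<N}X(\tau)=\omega.$$

Let $\omega_s$ be the part arriving at $(s,N)$.

Multiply the conservation equation at each node $v$ with $\tau<N$ by $z^\tau F(v)$, and substitute into $\mathcal L(F)$. The action terms that stay below $N$ cancel, because $\gamma z^\tau=\beta z^{\tau+1}$. What remains is

$$\mathcal L(F)+\sum_s\alpha_sF(s,0)=z^N\sum_s\omega_sF(s,N)+\sum_{\substack{e:(s,\tau)\to(s,\tau')\\ \tau<N}}f_e(z^\tau-z^{\tau'})F(s,\tau').$$

The first term has absolute value at most $2\epsilon$. We treat the two kinds of internal edge separately.

*Edges added by Algorithm 1.* Fix a state and a block below $N$, and write $c=c_{sn}$. Before the last link is adjusted, the two added edges entering an interior label $i$ have equal flow. The coefficient of $F(s,i)$ is therefore

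$$\tfrac12(c-\ell(i))(z^{i-1}-2z^i+z^{i+1})\in\big[0,\ \tfrac c2(1-z)^2z^{i-1}\big].$$

These coefficients sum to at most $\frac c2(1-z)z^n$. The same bound applies to the absolute value of each of the two endpoint coefficients, and to each of the two changes caused by the adjustment. So the block contributes at most $3c(1-z)z^n$ in absolute value.

In the sum defining $\ell(i)$, at most one label of each width contributes. The rule is within budget, so $c_{sn}\le2L\kappa_{sn}$. By (2) and (11), the added edges contribute at most

$$\frac{6(1-z)}K\sum_nz^n\bar Y_n=O(\delta/K)=O(\epsilon).$$

*Edges of fine splits.* Writing $w=w(\tau)$, let

$$\Xi=\sum_{\text{fine }\tau<N}g(\tau)z^{\tau-2w}(1-z^w)^2.$$

Write $F(s,\tau')$ as $F(s,\tau)+[F(s,\tau')-F(s,\tau)]$. The first part contributes at most Ξ in absolute value, since $|2z^\tau-z^{\tau-w}-z^{\tau+w}|=z^{\tau-w}(1-z^w)^2$. The second contributes at most $\sqrt{\Xi\,\mathcal E(F)}$, by the Cauchy–Schwarz inequality. It remains to show that $\Xi=O(\epsilon^2)$.

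In a block $[n,2n]$ we have $\tau-2w\ge n/2$ and $1-z^w\le w(1-z)$. The distinct fine widths sum to at most $n/K^2$. By Lemma 1(b) and (11), the blocks contribute at most

$$\frac{(1-z)^2}{K^2}\sum_nz^{n/2}nY_n=O(\delta^2/K^2)=O(\epsilon^2).$$

Every gap below $N$ that contains a fine label lies in $[0,\epsilon h]$. There $w=1$ and $z^{\tau-2}\le2$. By Lemma 1(c), the gaps contribute at most $2(1-z)^2(\epsilon h)^2\le8\epsilon^2$. □
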